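\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\head}[1]{\smallbreak\noindent\textbf{#1}\ \ }
\newcommand{\ProofOf}[1]{\medbreak\noindent\textit{Proof of #1:}\ \ }
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\uH}{\underline{H}}
\newcommand{\tr}{\intercal}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Exploration and Measurement Noise for Q-Learning\\ in Continuous Time: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning in continuous time is usually analyzed under the assumption that the training data are rich enough. This paper drops that assumption. It asks how many experiments are needed for near-optimal control over a finite horizon, given that the Q-function lies in a known $d$-dimensional affine class. The answers are as follows.
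\begin{enumerate}
\item With exact measurements, the Q-ODE of Lu, Mathias, Meyn and Kalsi leads to an exploration rule that is $\varepsilon$-optimal in all but $d+1$ episodes, for any $\varepsilon>0$. No rule can guarantee fewer than $d$.
\item With noisy measurements there is a threshold. Let $\alpha\in(0,1]$ describe the curvature of the Q-function in the input, and $\beta\ge1$ its smoothness along trajectories. Polynomially many episodes suffice if and only if $\alpha\beta>1$.
\item Above the threshold, an algorithm based on convex constraints and a higher-order filter has complexity polynomial in $d$, the horizon and $1/\varepsilon$. It covers smooth control-affine systems with quadratic input cost and saturation. It tolerates approximation error, and also disturbances if a simulator can be restarted.
\item At or below the threshold, $e^{\Omega(d)}$ episodes are needed even if the noise is exponentially small.
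\end{enumerate}
\end{abstract}

\section{Introduction}

Consider the nonlinear system
\begin{equation}
\ddt x_t=F(x_t,u_t,t),\qquad x_0\in\R^n\text{ given},
\label{e:dyn}
\end{equation}
with input in a compact set $\U\subset\R^m$ and total cost
\begin{equation}
\int_0^T c(x_t,u_t,t)\,dt+J_0(x_T).
\label{e:cost}
\end{equation}
The functions $F$, $c$ and $J_0$ are unknown. A learner conducts \emph{episodes}, each starting from $x_0$. It seeks a policy that is \emph{$\varepsilon$-optimal}, meaning that its cost is within $\varepsilon$ of the minimum.

Lu, Mathias, Meyn and Kalsi \cite{LMMK} approach this problem through a function $H^\star(x,u,t)$ whose minimizer in $u$ is the optimal feedback. They show that $H^\star$ satisfies a model-free differential equation, the Q-ODE, along every trajectory. They filter this equation to obtain a convex program, and give conditions on the training trajectory under which its constraint region is bounded. These conditions do not say how the trajectory is to be generated, or whether the learned policy is any good. The effect of noise and disturbances is left open there, as is the choice of filter.

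We study these questions for a function class that contains $H^\star$:
\begin{equation}
H^\theta=\psi_0+\theta^\tr\psi,\qquad H^\star=H^{\theta^\star}\ \text{ for some $\theta^\star\in\R^d$ with }|\theta^\star|\le1 .
\label{e:class}
\end{equation}
The scalar function $\psi_0$ and the basis $\psi$ are known. We assume nothing about excitation, controllability, the value functions of other policies, or invariance of the class under a Bellman operator.

\head{Contributions}
\begin{enumerate}
\item With exact data, \eqref{e:class} alone implies that $d+1$ episodes of exploration are enough (Theorem~\ref{t:exact}). The count does not depend on the accuracy, the horizon, the state dimension or the input set, and it is optimal to within one episode.

\item With noisy data, the problem has polynomial complexity when $\alpha\beta>1$ (Theorem~\ref{t:noisy}) and exponential complexity when $\alpha\beta\le1$ (Theorem~\ref{t:lower}). The usual case is quadratic curvature, $\alpha=1$. A Q-function that is only Lipschitz along trajectories can then be exponentially hard to learn, while a H\"older continuous derivative makes the problem tractable.

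\item Smooth control-affine problems with quadratic input cost lie above the threshold (Proposition~\ref{t:affine}). For these we obtain a globally near-optimal feedback law from noisy data, with no factor exponential in the horizon. The analysis also prescribes the order and bandwidth of the filter.
\end{enumerate}

\head{Related Research}
Convex formulations of Q-learning in continuous time go back to Mehta and Meyn \cite{MM}. Exploration is treated in \cite{LMMK,LMMN} as a hypothesis on the data, much like persistence of excitation in adaptive optimal control \cite{VL}. Recent finite-sample theory for model-free control of diffusions starts from a given off-policy data set \cite{Mou,YZYZ}. Exploration is designed in \cite{Treven}, but there a calibrated statistical model of the vector field is required.

The closest results are in discrete time, with a linear optimal Q-function. Wen and Van Roy \cite{WVR} prove that $d$ suboptimal episodes suffice in the absence of noise. Their proof examines the last uncertain step of an episode. In continuous time there is no last step, and sampling the system destroys \eqref{e:class}, so Theorem~\ref{t:exact} needs a different argument.

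Weisz, Amortila and Szepesv\'ari \cite{WAS} prove that noisy rewards make the discrete problem exponentially hard. Our lower bound borrows two of their devices: nearly orthogonal parameters, and values that decay geometrically in time. The new task is to meet the curvature and smoothness conditions together.

A positive gap between the best and second best action restores polynomial complexity in deterministic systems \cite{DLMW} and when states can be revisited \cite{Li}, though not for general stochastic systems \cite{WWK}. A continuous Q-function on a connected input set has no such gap. The algorithm in Theorem~\ref{t:noisy} takes from \cite{DLMW,Li,Yin} the idea of moving an experiment to the next uncertain state, and from \cite{Yin} the comparison with virtual runs. Its curvature condition is a relative of the action-gap condition in \cite{Far}. Higher-order differences have been used to reduce discretization error in policy evaluation \cite{Zhu}. Here they keep errors from growing over the horizon. We know of no earlier appearance of the threshold $\alpha\beta=1$ in reinforcement learning.

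\head{Organization}
Section~\ref{s:HJB} collects the sample path identities we need. The two algorithms and their guarantees are in Section~\ref{s:algo}. The lower bound is in Section~\ref{s:lower}, and open questions are in Section~\ref{s:conc}. All proofs are in the Appendix.

\section{Sample Path Representations}
\label{s:HJB}

Throughout, the cost-to-go $J^\star$ is assumed to be a classical solution of the HJB equation
\[
\min_{u\in\U}Q^\star(x,u,t)=0,\qquad Q^\star:=c+\partial_tJ^\star+\partial_xJ^\star\cdot F,\qquad J^\star(\cdot,T)=J_0 .
\]
As in \cite{LMMK}, fix $\sigma>0$ and put $H^\star=Q^\star-\sigma J^\star$. Write $\uH=\min_uH$ and $\osc H=\max_uH-\min_uH$. Then
\[
\uH^\star=-\sigma J^\star,\qquad Q^\star=H^\star-\uH^\star .
\]
All assumptions need hold only at states reachable from $x_0$.

\head{The Q-ODE in forward time}
Given a trajectory and a pair $\xi=(\theta,j)\in\R^{d+1}$, define $Y^\xi$ by
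\[
\ddt Y^\xi_t=\sigma Y^\xi_t+H^\theta(x_t,u_t,t)-c(x_t,u_t,t),\qquad Y^\xi_0=j .
\]
Call $\xi$ \emph{consistent} with the trajectory if
\begin{equation}
\uH^\theta(x_t,t)+\sigma Y^\xi_t=0\quad(0\le t\le T),\qquad Y^\xi_T=J_0(x_T).
\label{e:cons}
\end{equation}
Eliminating $Y^\xi$ gives the Q-ODE of \cite{LMMK}. For $\xi^\star=(\theta^\star,J^\star(x_0,0))$ the chain rule gives $Y_t^{\xi^\star}=J^\star(x_t,t)$, so $\xi^\star$ is always consistent.

The point of this form is that $Y_t^\xi$ is affine in $\xi$, with a gradient that is known at time $t$. With $\bar\psi=(\psi,0)\in\R^{d+1}$,
\begin{equation}
Y^\xi_t-Y^{\xi'}_t=\ip{v_t}{\xi-\xi'},\qquad \ddt v_t=\sigma v_t+\bar\psi(x_t,u_t,t),\qquad v_0=(0,1).
\label{e:v}
\end{equation}

\head{Disturbances}
In Section~\ref{s:noisy} we also allow the model $dx_t=F\,dt+G\,dB_t$, where $B$ is a Brownian motion and the equation is well posed for constant inputs. Then \eqref{e:cost} is minimized in expectation, and $Q^\star$ includes the second-order term of the generator. Dynkin's formula gives, for a trajectory started at $(x,t)$ and any stopping time $S\in[t,T]$,
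\begin{equation}
\E\Bigl[\int_t^Sc(x_s,u_s,s)\,ds+J^\star(x_S,S)\Bigr]=J^\star(x,t)+\E\int_t^SQ^\star(x_s,u_s,s)\,ds .
\label{e:dynkin}
\end{equation}
The costs there are bounded and $Q^\star\ge0$, so the usual localization applies.

\section{Q-learning Algorithms}
\label{s:algo}

\subsection{Exploration with Exact Measurements}

In this subsection the state, the running cost and the terminal cost are observed without error.

\head{Assumption A1:}
The model is \eqref{e:dyn}, and \eqref{e:class} holds. The functions $F,c,\psi_0,\psi$ are continuous, and $F$ is Lipschitz in $x$, uniformly in $(u,t)$. \qed

\smallbreak
Let $\mathcal C_k$ be the set of $\xi=(\theta,j)$ with $|\theta|\le1$ that are consistent with the first $k$ episodes. Let $\mathcal V_k$ be the span of $\mathcal C_k-\mathcal C_k$. The terminal condition in \eqref{e:cons} is a new linear equation for $\xi^\star$ whenever $v_T\not\perp\mathcal V_k$. The algorithm therefore moves $v_t$ out of $\mathcal V_k^\perp$ and tries to keep it out until time $T$.

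To \emph{follow $f$ within $\kappa$} means to choose a minimizer of $f(x_t,\cdot,t)$, hold it until its value exceeds the current minimum by $\kappa$, and repeat. For continuous $f$ the holding times are bounded below, by uniform continuity on the bounded reachable set.

\head{Episode $k+1$}
Put $\kappa=\varepsilon/(3T)$, and fix a sequence $z_1,z_2,\dots$ that is dense in $\mathcal V_k$.

\smallbreak\noindent
\textit{Step 1.} Choose any $(\theta,j)\in\mathcal C_k$ and follow $H^\theta$ within $\kappa$. Go to Step~2 at the first time $t_0<T$, if there is one, at which
\[
\sup\bigl\{\ip{\bar\psi(x_{t_0},u,t_0)}{\xi-\xi'}:u\in\U,\ \xi,\xi'\in\mathcal C_k\bigr\}\ge\kappa .
\]

\noindent
\textit{Step 2.} Choose $u\in\U$ and $z\in\mathcal V_k$ with $\ip{\bar\psi(x_{t_0},u,t_0)}z>0$. If $\ip{v_{t_0}}z=0$, hold $u$ until $\ip{\bar\psi(x_t,u,t)}z$ has halved or $t=(t_0+T)/2$, whichever is first.

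\smallbreak\noindent
\textit{Step 3.} At the current time $s$, select the least index $i$ not yet used in this episode for which $\lambda:=\ip{v_s}{z_i}>0$. Follow $-\ip{\bar\psi}{z_i}$ within $\lambda/(4T)$ until $\ip{v_t}{z_i}=\lambda/2$ or $t=T$. Repeat Step~3 while $t<T$. If the selection times accumulate before $T$, use a constant input from then on.

\begin{theorem}
\label{t:exact}
Under A1, for each $\varepsilon>0$, all but at most $d+1$ episodes of this algorithm are $\varepsilon$-optimal. Conversely, there is a basis for which every deterministic algorithm has excess cost $1$ in each of its first $d$ episodes on some problem satisfying A1.
\end{theorem}

Step~3 may fail to keep $v_t$ out of $\mathcal V_k^\perp$. The proof shows that it can fail only if the nonlinear equations in \eqref{e:cons} reduce the dimension themselves. The algorithm relies on unlimited precision and switching speed, and Theorem~\ref{t:lower} will show that the need for precision is real.

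\subsection{Exploration with Noisy Measurements}
\label{s:noisy}

The state is now measured only at sampling times. The measurement $y$ has a conditional law, given the past, that depends only on the current $(x,t)$. Only the total cost is observed, with independent centered Gaussian noise added.

A \emph{run} is an experiment that ends at time $T$ and starts either at $(x_0,0)$ or at a state reached at a sampling time of an earlier run. For the deterministic model \eqref{e:dyn}, a run is an ordinary episode in which the earlier input is replayed. The cost of the replayed portion cancels in the differences used below. A simulator with restarts is needed only when $G\ne0$.

\head{Assumption A2:}
There are known constants $\alpha\in(0,1]$, $\beta\ge1$, $\eta\ge0$ and $L$ with $1\le T\le L$. The quantities $|c|$, $|J_0|$, $|\psi|$ and the standard deviation of the cost noise are at most $L$. The following hold for each $(x,t)$ and each possible measurement $y$ of $x$, where $e^\theta:=H^\theta(y,\cdot,t)-H^\star(x,\cdot,t)$.
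\begin{itemize}
\item[(a)] \emph{Approximation.} $\osc e^{\theta^\star}\le\eta$, for a fixed $\theta^\star$ with $|\theta^\star|\le1$.
\item[(b)] \emph{Curvature.} If $|\theta|\le1$ and $u$ minimizes $H^\theta(y,\cdot,t)$, then $Q^\star(x,u,t)\le L\,(\osc e^\theta)^{1+\alpha}$.
\item[(c)] \emph{Smoothness.} Hold any input $u$ constant from $(x,t)$, and let $g_u(s)=\E\,Q^\star(x_{t+s},u,t+s)$. There is a polynomial $P$ of degree less than $\beta$ such that
\[
|g_u(s)-g_u(0)|\le Ls,\qquad |g_u(s)-P(s)|\le Ls^\beta,\qquad 0\le s\le T-t .
\]
\end{itemize}

Condition (a) concerns only differences between inputs. It holds with $\eta=0$ under \eqref{e:class} when $y=x$. The bound $Q^\star(x,u,t)\le\osc e^\theta$ is always true for a greedy input, and (b) asks for a better exponent. The standard setting of adaptive optimal control satisfies all three conditions.

\begin{proposition}
\label{t:affine}
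Consider \eqref{e:dyn} with $\U$ a convex body, and $F$ affine in $u$, bounded and Lipschitz. Let $c=c_0(x,t)+u^\tr Mu$ with $M>0$, and let $c$ and $J_0$ be bounded. Suppose that \eqref{e:class} holds, and that $\psi_0$ and $\psi$ are polynomials of degree at most two in $u$, with bounded continuous derivatives in $(x,u,t)$ of orders $0,1,2$. If $|y-x|\le\eta_0$, then (a)--(c) hold with $\alpha=1$, $\beta=2$ and $\eta\le L\eta_0$. The constant $L$ is polynomial in these bounds, $T$, $\|M^{-1}\|$ and the reciprocal of the width of $\U$.
\end{proposition}

\head{Choice of filter}
Suppose that input differences of $H^\star$ are known to accuracy $\gamma$ at the states met after time $t$. By (b), the greedy policy then loses about $\gamma^{1+\alpha}$. Now hold an input for a time of order $\tau$, and then switch to the greedy policy. By \eqref{e:dynkin}, the total cost reveals an integral of $g_u$, up to this loss and a constant common to all inputs.

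A filter that recovers $g_u(0)$ with bias $\tau^\beta$ has total error about $\tau^\beta+\gamma^{1+\alpha}/\tau$. The best choice of $\tau$ gives
\[
\gamma^{(1+\alpha)\beta/(1+\beta)} .
\]
This is of smaller order than $\gamma$ exactly when $\alpha\beta>1$. In that case errors do not grow as learning proceeds backward in time.

The exponential kernel in \cite{LMMK} has a nonzero first moment. In this calculation it corresponds to $\beta=1$, which just fails under quadratic curvature. We use a signed kernel instead, obtained by Richardson extrapolation. Let
\[
\ell=\lceil\beta\rceil,\qquad b_j=\frac{(-1)^{j-1}}{j}\binom{\ell}{j}\quad(1\le j\le\ell),\qquad \bar b=\sum_j|b_j| .
\]
The binomial theorem gives
\begin{equation}
\sum_jb_j\,j=1,\qquad \sum_jb_j\,j^k=0\quad(2\le k\le\ell).
\label{e:mom}
\end{equation}
Given a tolerance $\gamma$ and a failure probability $\delta$, set
\[
h=\frac{T}{\lceil T/\gamma^2\rceil},\qquad
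\tau_0=\Bigl(\frac{\gamma}{8\bar b\,\ell^{\beta+1}L}\Bigr)^{1/\beta},\qquad
N=\Bigl\lceil C_0L^4\gamma^{-6}\log\frac L{\gamma\delta}\Bigr\rceil ,
\]
where $C_0$ is a sufficiently large constant depending on $\beta$. The sampling times are $0,h,\dots,T-h$. The \emph{$\theta$-policy} applies a minimizer of $H^\theta(y,\cdot,t)$ at each sampling time and holds it until the next.

\head{Convex constraints}
The algorithm keeps a list of records $(y_k,t_k,u_k,u_k',q_k)$, initially empty. They define the convex set
\[
\Theta=\bigl\{\theta:\ |\theta|\le1,\ \ |H^\theta(y_k,u'_k,t_k)-H^\theta(y_k,u_k,t_k)-q_k|\le\gamma\ \text{ for all }k\bigr\}
\]
and the matrix
\[
\Lambda=I+\gamma^{-2}\sum_ka_ka_k^\tr,\qquad a_k=\psi(y_k,u'_k,t_k)-\psi(y_k,u_k,t_k).
\]
A sample $(y,t)$ is \emph{unresolved} if some coordinate of $\Lambda^{-1/2}\psi(y,\cdot,t)$ has oscillation greater than $\gamma$. A minimizer $u$ and a maximizer $u'$ of that coordinate are its \emph{witnesses}.

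\smallbreak\noindent
\textit{Test.} Choose any $\theta\in\Theta$, or stop with failure if $\Theta$ is empty. Make $N$ runs of the $\theta$-policy from $(x_0,0)$. If no sample is unresolved, return $\theta$. Otherwise probe one unresolved sample.

\smallbreak\noindent
\textit{Probe.} Let the sample be $(y,t)$, taken at the state $x$, with witnesses $u,u'$. For a holding time $s$, make $N$ runs from $(x,t)$ that hold $u'$ for time $s$ and then use the $\theta$-policy. Do the same with $u$. Let $D(s)$ be the first average cost minus the second, and compute
\begin{equation}
q=\begin{cases}
\tau^{-1}\sum_{j=1}^\ell b_jD(j\tau)&\text{if }T-t\ge\ell h,\\[2pt]
D(T-t)/(T-t)&\text{otherwise.}
\end{cases}
\label{e:q}
\end{equation}
Here $\tau$ is the largest multiple of $h$ not exceeding $\min\{\tau_0,(T-t)/\ell\}$. If one of these runs meets an unresolved sample while using the $\theta$-policy, discard $q$ and probe that sample instead. Otherwise add the record $(y,t,u,u',q)$ and return to Test.

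\begin{theorem}
\label{t:noisy}
Suppose that A2 holds with $\alpha\beta>1$. There is a constant $C$, depending only on $\alpha$ and $\beta$, such that the following holds for $\delta\in(0,1)$ and any $\gamma>0$ with $4\eta\le\gamma\le(CdL)^{-C}$. The algorithm stops after at most
\[
C\,dL^5\gamma^{-8}\log^2\frac{L}{\gamma\delta}
\]
runs. With probability at least $1-\delta$, it returns a parameter $\theta$ whose policy has expected cost at most
\[
J^\star(x_0,0)+CL^2\bigl(d\gamma\sqrt{\log(L/\gamma)}\bigr)^{1+\alpha}.
\]
\end{theorem}

When $\eta=0$, an $\varepsilon$-optimal policy is therefore found in a number of runs polynomial in $d$, $L$, $1/\varepsilon$ and $\log(1/\delta)$. For small $\eta>0$ and $\alpha=1$, the choice $\gamma=4\eta$ gives a loss that is quadratic in the approximation and sensor errors, up to a logarithm.

The main computations are $O(d\log(L/\gamma))$ convex feasibility problems, and $2d+1$ minimizations over $\U$ for each sample. These minimizations are convex if $\U$ is convex, $\psi_0$ is convex in $u$ and $\psi$ is affine in $u$. Any convex prior knowledge about $\theta^\star$ may be added to $\Theta$ without changing the proof.

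\section{An Example at the Threshold}
\label{s:lower}

\begin{theorem}
\label{t:lower}
Fix $\sigma>0$, $\alpha\in(0,1]$ and $\beta\ge1$ with $\alpha\beta\le1$. There is $c_1>0$ such that, for all large $d$, there is a family of deterministic problems with a common basis and vector field and the following properties.
\begin{enumerate}
\item Each problem satisfies A1, and satisfies A2 with $y=x$, $\eta=0$ and $L=d$.
\item Let $0<\nu\le1$. Suppose that the learner knows $F$ and observes the state exactly. Suppose that it observes the running cost in white noise of intensity $\nu^2$, and the terminal cost in Gaussian noise of variance $\nu^2$. If on each problem it returns a $\frac1{40}$-optimal policy with probability at least $\frac12$, then it needs at least $\nu^2e^{c_1d}$ episodes.
\end{enumerate}
\end{theorem}

The returned policy may be randomized and may depend on the whole history of the state. The observations in (ii) are richer than those used in Theorem~\ref{t:noisy}, so the two theorems together establish the threshold. On this same family, $d+1$ episodes of exploration suffice when $\nu=0$.

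\head{The model}
Let $p=1+\alpha$ and $p'=1+1/\alpha$, which are conjugate exponents. Choose $r_0\in(0,\frac12]$ and a smooth function $\chi$ with $|\chi|\le\frac18$ such that
\[
\chi(r)=(2^p+p^2r)^{1/p}-2+r\qquad\text{for }|r|\le r_0 .
\]
This is possible because the right side vanishes at $r=0$.

Let $\mathcal W\subset\R^d$ be a set of unit vectors whose pairwise inner products are at most $r_0^2/2$ in absolute value. Hoeffding's inequality, applied to normalized random sign vectors, gives such a set with $|\mathcal W|=\lfloor\exp(dr_0^4/17)\rfloor$. Take
\[
T=d,\qquad x_0=0,\qquad \U=\{\rho\omega:\ 0\le\rho\le4,\ \omega\in\mathcal W\},\qquad F(x,\rho\omega,t)=\rho\,e^{\alpha t}(\omega-x).
\]
The state stays in the unit ball.

\head{The costs}
There is one problem for each $\theta\in\mathcal W$. With $r=\theta^\tr x$, define
\[
\Gamma_\theta(x,\omega)=1+\theta^\tr(\omega-x)+\chi(\omega^\tr x),\qquad
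\bar\Gamma(r)=\Gamma_\theta(x,\theta)=2-r+\chi(r).
\]
Let $f(r)=(\bar\Gamma(r)^p-2^p)/p-pr$. The choice of $\chi$ makes $f$ vanish on $[-r_0,r_0]$. Put
\begin{align}
Q_\theta(x,\rho\omega,t)&=\frac{\rho^{p'}}{p'}-\rho e^{-t}\Gamma_\theta(x,\omega)+\frac{(e^{-t}\bar\Gamma(r))^p}{p},
\label{e:Qth}\\
J_\theta(x,t)&=e^{-pt}\bigl(f(r)/\sigma-r\bigr).
\nonumber
\end{align}
The running cost is $c_\theta=Q_\theta-\partial_tJ_\theta-\partial_xJ_\theta\cdot F$, and the terminal cost is $J_\theta(\cdot,T)$.

The optimal input always points along $\theta$. The running cost carries no trace of $\theta$ unless $|\theta^\tr x|>r_0$, and the terminal cost is exponentially small. Along a trajectory, $Q_\theta$ varies by about $e^{-t}$ on the time scale $e^{-\alpha t}$, which is compatible with smoothness of order $1/\alpha$.

\section{Conclusions}
\label{s:conc}

When the Q-function lies in the function class, sufficient exploration can be designed and need not be assumed. With exact data the Q-ODE gives an episode count that is optimal to within one. With noisy data, the product $\alpha\beta$ decides between polynomial and exponential complexity. Above the threshold, a filter of order $\lceil\beta\rceil$ with window of order $\gamma^{1/\beta}$ is enough.

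Several questions remain. The exponents in Theorem~\ref{t:noisy} have not been optimized, and the bound is too large to guide practice directly. With disturbances the theorem requires restarts. The discrete time result \cite{WWK} suggests that they cannot be avoided under A2 alone, but we have not proved this. Finally, the example in Section~\ref{s:lower} has a nonconvex input set and dynamics that become very fast. Both are permitted by A2, and we do not know whether the lower bound persists without them.

\appendix
\section{Appendix}

\ProofOf{Theorem~\ref{t:exact}}
We have $\xi^\star\in\mathcal C_k$ for every $k$. Suppose that Step~1 lasts for the whole episode. Then $|H^\theta-H^\star|(x_t,u,t)\le\kappa$ for all $u$ and $t$, and hence $Q^\star(x_t,u_t,t)\le3\kappa$. By \eqref{e:dynkin}, the episode is $\varepsilon$-optimal.

Since $\mathcal V_{k+1}\subset\mathcal V_k$ and $\dim\mathcal V_0\le d+1$, it remains to show that $\mathcal V_{k+1}\neq\mathcal V_k$ whenever episode $k+1$ reaches Step~2.

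We first check that Step~3 is well defined. At the end of Step~2 we have $t<T$ and $\ip{v_t}z\ne0$: either this held at $t_0$, or it follows by integrating \eqref{e:v}. Each pass through Step~3 ends with $\ip{v_t}{z_i}\ge\lambda/2>0$. So $v_t\not\perp\mathcal V_k$ at each selection time, and by density infinitely many indices are eligible.

Suppose for contradiction that $\mathcal V_{k+1}=\mathcal V_k=:\mathcal V$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Choose affinely independent points $\xi_0,\dots,\xi_{\dim\mathcal V}$ of $\mathcal C_{k+1}$. Their convex hull $\Delta$ contains a set $\{\bar\xi+z:z\in\mathcal V,\ |z|\le\rho\}$ with $\rho>0$. For each vertex $\xi_a$, choose an index $i_a$ with
\[
|z_{i_a}-(\bar\xi-\xi_a)|<\rho .
\]
In particular, $\xi_a+z_{i_a}\in\Delta$. These finitely many indices have two properties.

\emph{At each selection time $s$, some $a$ has $\ip{v_s}{z_{i_a}}>0$.} Let $\xi_a$ minimize $\ip{v_s}{\cdot}$ over $\Delta$. Then $\ip{v_s}{\bar\xi-\xi_a}\ge\rho|\Pi v_s|$. Since $\Pi v_s\neq0$, the claim follows from the choice of $i_a$.

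\emph{If $i_a$ is selected, it is kept until time $T$.} Fix $t$ and write $z=z_{i_a}$. The function $\xi\mapsto\uH^\theta(x_t,t)+\sigma Y_t^\xi$ is concave, and by \eqref{e:cons} it vanishes at the vertices of $\Delta$. It is therefore nonnegative at $\xi_a+z$.

Let $u$ attain the minimum defining $\uH^\theta(x_t,t)$ at the vertex $\xi_a$. The affine function $\xi\mapsto H^\theta(x_t,u,t)+\sigma Y^\xi_t$ is zero at $\xi_a$ and nonnegative at $\xi_a+z$. Subtracting gives
\[
\sigma\ip{v_t}z+\max_u\ip{\bar\psi(x_t,u,t)}z\ge0,\qquad 0\le t\le T .
\]
While $i_a$ is in use, \eqref{e:v} then gives $\ddt\ip{v_t}z\ge-\lambda/(4T)$. Thus $\ip{v_t}z$ stays at or above $3\lambda/4$, which proves the claim.

It follows that at every selection time all the $i_a$ are unused and one of them is eligible. Every selected index is therefore at most $\max_ai_a$, so there are finitely many selections. The last pass ends at time $T$, and hence $\Pi v_T\ne0$. But $Y^\xi_T$ is constant on $\mathcal C_{k+1}$ by \eqref{e:cons}, so $v_T\perp\mathcal V$. This is the desired contradiction.

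For the converse, take $\ddt x=u$, $\U=[-1,1]$, $x_0=0$, $T=1$ and $c=0$. Choose points $m_0,\dots,m_d$ in $[-1,1]$ whose pairwise distances exceed $2\rho$, for some $\rho>0$. Let $\phi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\rho/2]$ and to $1$ on $[\rho,\infty)$.

Problem $i$ has terminal cost $\phi(|x-m_i|)$. Its cost-to-go is the smooth function $\phi(|x-m_i|+t-1)$, which vanishes at $(0,0)$. Let $H^\star_i$ be the corresponding function $H^\star$. Assumption A1 holds with $\psi_0=H_0^\star$ and basis functions $H_i^\star-H_0^\star$, $1\le i\le d$.

Run the algorithm for $d$ episodes, reporting terminal cost $1$ each time. At least one $m_i$ is farther than $\rho$ from all $d$ terminal states. For that problem every report was correct.
\qed

\ProofOf{Proposition~\ref{t:affine}}
Condition (a) follows because $H^\star$ is Lipschitz in $x$.

Since $F$ is affine in $u$, the Hessian of $H^\star$ in $u$ is $2M$. Let $u^\star(x,t)$ be the minimizer of $H^\star$ on $\U$, and let $\mu=1/\|M^{-1}\|$. Then $Q^\star(x,u,t)\ge\mu|u-u^\star|^2$. If $u$ minimizes $H^\theta(y,\cdot,t)$, then
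\begin{equation}
Q^\star(x,u,t)\le e^\theta(u^\star)-e^\theta(u).
\label{e:greedy}
\end{equation}
The right side is at most $\mathrm{Lip}(e^\theta)|u-u^\star|$. Combining the two bounds gives $Q^\star(x,u,t)\le\mathrm{Lip}(e^\theta)^2/\mu$.

Markov's inequality on convex bodies \cite{Wil} states that a polynomial $e$ of degree at most $k$ satisfies $\max_\U|\nabla e|\le4k^2\max_\U|e|/\mathrm{width}(\U)$. Applying it to $e^\theta-\min e^\theta$ with $k=2$ gives (b) with $\alpha=1$.

Strong convexity and the bound on $\partial_{(x,t)}\partial_uH^\star$ make $u^\star$ Lipschitz in $(x,t)$. By the envelope theorem, the gradient of $\uH^\star$ is $\partial_{(x,t)}H^\star$ evaluated at $u^\star$, so it is bounded and Lipschitz. The same is then true of the gradient of $Q^\star=H^\star-\uH^\star$ in $(x,t)$. Under a constant input, the state has bounded and Lipschitz velocity. Hence $g_u'$ is bounded and Lipschitz, which is (c) with $\beta=2$.
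\qed

\ProofOf{Theorem~\ref{t:noisy}}
The symbol $C$ denotes constants depending only on $\alpha$ and $\beta$. For $\gamma$ in the stated range we have $\gamma^2/2\le h\le\gamma^2\le\tau_0\le1$.

\emph{Number of runs.} A new record has $a^\tr\Lambda^{-1}a>\gamma^2$, so it at least doubles $\det\Lambda$. Since $|a|\le2L$, after $k$ records
\[
2^k\le\det\Lambda\le\Bigl(1+\frac{4kL^2}{d\gamma^2}\Bigr)^d .
\]
Thus there are never more than $K:=Cd\log(L/\gamma)$ records.

Each discarded probe is followed by a probe at least $h$ later in time. So there are at most $T/h$ probes for each record. The number of batches of $N$ runs is therefore at most $(K+1)(1+2\ell T/h)$, which gives the stated count.

\emph{Concentration.} Consider a run from $(x,t)$. Let $S$ be the first sampling time at which the $\theta$-policy is in use and the sample is unresolved, with $S=T$ if there is none. Define the \emph{virtual cost} of the run as $\int_t^Sc\,ds+J^\star(x_S,S)$ plus the measurement noise. It equals the measured cost when $S=T$.

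Given the earlier batches, the virtual costs within a batch are independent and identically distributed. Each is a variable bounded by $3L^2$ plus Gaussian noise of variance at most $L^2$. By the sub-Gaussian tail bound and a union bound over batches, for $C_0$ large the following hold together with probability at least $1-\delta$:
\begin{itemize}
\item[(E1)] In every batch, the average virtual cost is within $\gamma h/(8\bar b)$ of its conditional mean.
\item[(E2)] No Test is passed by a policy for which $S<T$ has probability greater than $\gamma^2$.
\end{itemize}
For (E2), such a policy passes with probability at most $(1-\gamma^2)^N$. We assume (E1) and (E2) from now on.

\emph{Loss at resolved samples.} Suppose that $\theta^\star\in\Theta$. As $\theta\in\Theta$ too, we have $|(\theta-\theta^\star)^\tr a_k|\le2\gamma$ for each record. Hence $|\Lambda^{1/2}(\theta-\theta^\star)|^2\le4(1+K)$. At a resolved sample, A2(a) gives
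\[
\osc e^\theta\le\eta+\gamma\,\|\Lambda^{1/2}(\theta-\theta^\star)\|_1\le W:=3\gamma\sqrt{d(1+K)} .
\]
By A2(b) and the first bound in A2(c), the conditional mean of $Q^\star$ throughout the next sampling interval is at most
\[
R:=LW^{1+\alpha}+Lh\le2LW^{1+\alpha}.
\]
Let $I_u(s)=\int_0^sg_u$. By \eqref{e:dynkin}, a run that holds $u$ for time $s$ has mean virtual cost
\begin{equation}
J^\star(x,t)+I_u(s)+R_u(s),\qquad 0\le R_u(s)\le(T-t)R .
\label{e:mean}
\end{equation}

\emph{The parameter $\theta^\star$ stays in $\Theta$.} This is true initially. Assume that it is true when a record is added. All runs of that probe had $S=T$, so their measured and virtual costs agree.

Let $q^\star=g_{u'}(0)-g_u(0)=H^\star(x,u',t)-H^\star(x,u,t)$. By A2(a) and $\eta\le\gamma/4$, it is enough to show that $|q-q^\star|\le3\gamma/4$.

Suppose first that $T-t<\ell h$. The input is then held until $T$, so $R_u=R_{u'}=0$. By A2(c) and (E1),
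\[
|q-q^\star|\le L\ell h+\gamma/4\le\gamma/2 .
\]

Now suppose that $T-t\ge\ell h$. The polynomial in A2(c) has $P(0)=g_u(0)$ and degree at most $\ell-1$. So $I_u(s)$ is within $Ls^{\beta+1}$ of a polynomial of degree at most $\ell$, with no constant term and with linear coefficient $g_u(0)$. By \eqref{e:mom} and the choice of $\tau_0$,
\[
\Bigl|\tau^{-1}\sum_jb_jI_u(j\tau)-g_u(0)\Bigr|\le\bar b\,\ell^{\beta+1}L\tau^\beta\le\gamma/8 .
\]
The same holds for $u'$. The term $J^\star(x,t)$ in \eqref{e:mean} cancels in each $D(j\tau)$. Using (E1) and $\tau\ge h$, we obtain
\[
|q-q^\star|\le\frac\gamma4+\frac\gamma4+\frac{\bar b\,(T-t)R}{\tau}.
\]
Since $\tau\ge\frac12\min\{\tau_0,(T-t)/\ell\}$, we have $(T-t)/\tau\le2\ell L/\tau_0$. The last term is therefore at most
\[
\gamma\cdot CL^3d^2\,\gamma^{\alpha-1/\beta}\log(L/\gamma).
\]
Because $\alpha>1/\beta$, this is at most $\gamma/4$ once the constant in the theorem is large enough. This completes the induction. In particular, $\Theta$ is never empty.

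\emph{The returned policy.} By \eqref{e:dynkin}, its mean virtual cost from $(x_0,0)$ is at most $J^\star(x_0,0)+TR$. The actual and virtual costs differ only if $S<T$, and then by at most $4L^2$. By (E2), the excess cost is at most
\[
TR+4L^2\gamma^2\le6L^2W^{1+\alpha},
\]
which is the stated bound.
\qed

\ProofOf{Theorem~\ref{t:lower}}
Constants $C$ and $C_k$ depend only on $\alpha,\beta,\sigma$ and $k$. On the unit ball,
\begin{equation}
\tfrac78\le\bar\Gamma(r)\le\tfrac{25}8,\qquad
\Gamma_\theta(x,\omega)\le\bar\Gamma(r)-\tfrac12\quad\text{for }\omega\ne\theta .
\label{e:gap}
\end{equation}

\emph{The HJB equation and the basis.} Young's inequality and \eqref{e:gap} show that $Q_\theta\ge0$. Equality holds at $u^\star=\rho^\star\theta$, where $\rho^\star=(e^{-t}\bar\Gamma(r))^\alpha\le4$. This feedback is smooth, so the verification theorem gives $J^\star=J_\theta$ and $Q^\star=Q_\theta$.

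The terms involving $f$ cancel in $H^\star=Q_\theta-\sigma J_\theta$. This leaves $H^\star=\psi_0+\theta^\tr\psi$, with
\begin{align*}
\psi_0&=\frac{\rho^{p'}}{p'}-\rho e^{-t}\bigl(1+\chi(\omega^\tr x)\bigr)+\frac{2^pe^{-pt}}p,\\
\psi&=-\rho e^{-t}(\omega-x)+(p+\sigma)e^{-pt}x .
\end{align*}
Differentiating $J_\theta$ gives
\begin{equation}
c_\theta=\psi_0+\Bigl(1+\frac p\sigma\Bigr)e^{-pt}f(r)-\frac{\rho e^{-t}}\sigma f'(r)\,\theta^\tr(\omega-x).
\label{e:cth}
\end{equation}
So A1 and A2(a) hold, and $|c_\theta|$, $|J_0|$ and $|\psi|$ are bounded by $C$.

\emph{Curvature.} Fix $(x,t)$ and any parameter $\vartheta$. Up to a term independent of the input,
\[
e^\vartheta(\rho\omega)=-\rho\,m(\omega),\qquad m(\omega):=e^{-t}(\vartheta-\theta)^\tr(\omega-x).
\]
Put $E=\max_\omega|m(\omega)|$, so that $E\le\osc e^\vartheta$. A greedy input $\rho'\omega'$ minimizes $\rho^{p'}/p'-\rho\,(e^{-t}\Gamma_\theta(x,\omega)+m(\omega))$. As in \eqref{e:greedy},
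\[
Q_\theta(x,\rho'\omega',t)\le\rho'm(\omega')-\rho^\star m(\theta).
\]

If $E<e^{-t}/4$, then \eqref{e:gap} gives $\omega'=\theta$ and $\rho'=(e^{-t}\bar\Gamma(r)+m(\theta))^\alpha$. Hence $|\rho'-\rho^\star|\le E^\alpha$, and the right side is at most $E^{1+\alpha}$.

If $E\ge e^{-t}/4$, then $\rho'$ and $\rho^\star$ are both at most $(4e^{-t}+E)^\alpha\le(17E)^\alpha$. The right side is then at most $34E^{1+\alpha}$. This proves A2(b).

\emph{Smoothness.} Under a constant input $u=\rho\omega$, repeated differentiation of the state equation gives $|x^{(k)}_t|\le C_ke^{\alpha kt}$. Let $g(t)=Q_\theta(x_t,u,t)-\rho^{p'}/p'$. By \eqref{e:Qth}, the chain rule and $\alpha\le1/\beta$,
\[
|g^{(k)}(t)|\le C_ke^{-t+kt/\beta},\qquad k\ge0 .
\]
In particular $|g'|\le C$. Put $\zeta=\beta-\ell+1\in(0,1]$, so that
\[
|g^{(\ell-1)}(t)|\le Ce^{-\zeta t/\beta},\qquad |g^{(\ell)}(t)|\le Ce^{(1-\zeta)t/\beta}.
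\]
Use the first bound when $s\ge e^{-t/\beta}$, and the second when $s<e^{-t/\beta}\le1$. In both cases
\[
|g^{(\ell-1)}(t+s)-g^{(\ell-1)}(t)|\le Cs^\zeta .
\]
Taylor's theorem gives A2(c). For large $d$ all these constants are at most $L=d$, which proves (i).

\emph{A policy is near-optimal for at most one problem.} Suppose that $u=\rho\omega$ is not a positive multiple of $\theta$. We may take $\omega\ne\theta$. Minimizing \eqref{e:Qth} over $\rho\ge0$ and using \eqref{e:gap} gives
\[
Q_\theta(x,u,t)\ge\frac{e^{-pt}}p\bigl(\bar\Gamma^p-\max(\Gamma_\theta,0)^p\bigr)\ge\frac{e^{-pt}}{p\,2^p}\ge\frac{e^{-pt}}8 .
\]
Also $\int_0^Te^{-pt}dt>2/5$. By \eqref{e:dynkin}, the input of a $\frac1{40}$-optimal policy is a positive multiple of $\theta$ for more than half of the time, in expectation and with weight $e^{-pt}$. The law of the input is the same in every problem, so this can hold for at most one $\theta$.

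\emph{Information.} Suppose that $k$ members of $\mathcal W$ satisfy $|\theta^\tr x|>r_0$ at a point of the unit ball. Adding them with suitable signs gives
\[
kr_0\le\sqrt{k+k^2r_0^2/2},
\]
so $k\le2/r_0^2$. By \eqref{e:cth}, at every $(x,u,t)$,
\[
\sum_{\theta\in\mathcal W}(c_\theta-\psi_0)^2\le Ce^{-2t}.
\]
The terminal costs satisfy $|J_\theta(\cdot,T)|\le Ce^{-d}$.

Let $\mathsf P_\theta$ be the law of the data and the output after $N'$ episodes of problem $\theta$. Let $\mathsf P_0$ be the corresponding law when the running cost is $\psi_0$ and the terminal cost is zero. Girsanov's theorem and the chain rule for relative entropy give
\[
\mathrm{KL}(\mathsf P_0\|\mathsf P_\theta)=\frac1{2\nu^2}\,\E_0\sum_{\text{episodes}}\Bigl[\int_0^T(c_\theta-\psi_0)^2\,dt+J_\theta(x_T,T)^2\Bigr].
\]
The average of this quantity over $\mathcal W$ is at most $CN'\nu^{-2}(|\mathcal W|^{-1}+e^{-2d})$.

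The events that the output is $\frac1{40}$-optimal for problem $\theta$ are disjoint. By the inequalities of Pinsker and Jensen, the average probability of success is at most
\[
|\mathcal W|^{-1}+\sqrt{CN'\nu^{-2}\bigl(|\mathcal W|^{-1}+e^{-2d}\bigr)} .
\]
For this to reach $\frac12$ when $d$ is large, we need $N'\ge\nu^2e^{c_1d}$, with $c_1=r_0^4/18$.
\qed

\begin{thebibliography}{99}\small

\bibitem{DLMW} S.~S. Du, J.~D. Lee, G.~Mahajan, and R.~Wang. Agnostic Q-learning with function approximation in deterministic systems: near-optimal bounds on approximation error and sample complexity. \emph{NeurIPS}, 2020.

\bibitem{Far} A.-M. Farahmand. Action-gap phenomenon in reinforcement learning. \emph{NeurIPS}, 2011.

\bibitem{Li} G.~Li, Y.~Chen, Y.~Chi, Y.~Gu, and Y.~Wei. Sample-efficient reinforcement learning is feasible for linearly realizable MDPs with limited revisiting. arXiv:2105.08024, 2021.

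\bibitem{LMMK} F.~Lu, J.~Mathias, S.~Meyn, and K.~Kalsi. Model-free characterizations of the Hamilton-Jacobi-Bellman equation and convex Q-learning in continuous time. arXiv:2210.08131, 2022.

\bibitem{LMMN} F.~Lu, P.~Mehta, S.~Meyn, and G.~Neu. Sufficient exploration for convex Q-learning. arXiv:2210.09409, 2022.

\bibitem{MM} P.~Mehta and S.~Meyn. Q-learning and Pontryagin's minimum principle. \emph{IEEE Conference on Decision and Control}, 2009.

\bibitem{Mou} W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

\bibitem{Treven} L.~Treven, J.~H\"ubotter, B.~Sukhija, F.~D\"orfler, and A.~Krause. Efficient exploration in continuous-time model-based reinforcement learning. arXiv:2310.19848, 2023.

\bibitem{VL} K.~G. Vamvoudakis and F.~L. Lewis. Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem. \emph{Automatica}, 46:878--888, 2010.

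\bibitem{WWK} Y.~Wang, R.~Wang, and S.~M. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690, 2021.

\bibitem{WAS} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{Algorithmic Learning Theory}, 2021. arXiv:2010.01374.

\bibitem{WVR} Z.~Wen and B.~Van~Roy. Efficient reinforcement learning in deterministic systems with value function generalization. \emph{Mathematics of Operations Research}, 42:762--782, 2017.

\bibitem{Wil} D.~R. Wilhelmsen. A Markov inequality in several dimensions. \emph{Journal of Approximation Theory}, 11:216--220, 1974.

\bibitem{YZYZ} C.~Yao, Y.~P. Zhang, L.~Yang, and Y.~Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.

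\bibitem{Yin} D.~Yin, B.~Hao, Y.~Abbasi-Yadkori, N.~Lazi\'c, and C.~Szepesv\'ari. Efficient local planning with linear function approximation. \emph{Algorithmic Learning Theory}, 2022.

\bibitem{Zhu} Y.~Zhu. PhiBE: a PDE-based Bellman equation for continuous time policy evaluation. arXiv preprint, 2024.

\end{thebibliography}

\end{document}
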